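\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Binary Codes with All Distances Close to $n/2$:\\ The Limiting Distance Distributions\\ for Sizes from $n$ to $o(n^{3/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider binary codes of length $n$ and size $M$ whose distances are all $n/2+O(\sqrt n)$, and record a distance $d$ by the number $(n-2d)/\sqrt n$. We determine all limiting distance distributions of such codes when $n/M\to\delta\in[0,1]$ and $M=o(n^{3/2})$. A compactly supported probability measure is a limit if and only if its mean is nonnegative and its variance is at least $1-\delta$. The codes exist for every such sequence of lengths and sizes, their extreme distances converge to the endpoints of the support, and they can be taken linear when $M$ is a power of two. The characterization fails when $M/n^{3/2}\to\infty$. As a consequence, for fixed $\sigma\ge\rho>0$, the largest code with all distances in $[n/2-\rho\sqrt n,\,n/2+\sigma\sqrt n]$ has $(1+o(1))n/(1-4\rho\sigma)$ words if $4\rho\sigma<1$, and $\Theta(n^{3/2})$ words if $4\rho\sigma>1$ and $\rho<1/2$. The main ingredient is a theorem on the Fourier transform of $\F_2^m$: as $m\to\infty$, the values of a function and the values of its transform can follow any two compactly supported distributions with mean zero and equal variances.
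\end{abstract}

\section{Introduction}\label{sec:intro}

A binary code of length $n$ is a subset $C$ of $\{\pm1\}^n$. The Hamming distance and the inner product of two words are related by $\ip uv=n-2d_H(u,v)$. We write $A(n,d)$ for the largest size of a code with all distances at least $d$, and $A(n,d,D)$ for the largest size of a code with all distances in the interval $[d,D]$.

The standard source of upper bounds on these quantities is Delsarte's linear program \cite{Del73}. It lists inequalities that the distance distribution of every code satisfies, and then optimizes over all solutions of the inequalities. The quality of the bound therefore depends on an inverse question: which solutions come from codes? For exact distributions this question contains the existence problems for Hadamard matrices and for two-weight codes. In this paper we answer an asymptotic form of it, for codes whose distances are within $O(\sqrt n)$ of $n/2$ and whose size is between $n$ and $o(n^{3/2})$.

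\subsection{Motivation}

Pang, Mahdavifar and Pradhan \cite{PMP} asked how large a code can be when $d=n/2-\rho\sqrt n$. They showed by Fourier analysis that $A(n,d)=O(n^{r+1/2})$ whenever $2\rho$ is less than the largest zero of the Hermite polynomial $He_{r+1}$. In particular $A(n,d)=O(n^{3/2})$ for $\rho<1/2$.

On this scale the natural object is the distribution of $\ip uv/\sqrt n$, and Delsarte's inequalities become conditions on its moments. The distributions that are extremal for such conditions sit on a few points, and these points move continuously with $\rho$. The usual constructions do not have this freedom. Random codes have a Gaussian distribution, with extreme values of order $\sqrt{\log n}$. Algebraic codes can have bounded extreme values, but they come with special lengths and special distributions. It is natural to ask whether this rigidity belongs to the problem or only to the constructions.

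\subsection{Related Works}

Levenshtein \cite{Lev} gave explicit solutions of Delsarte's program for $A(n,d)$. For codes just beyond the Plotkin range, see Balla \cite{Balla} and Conlon, Fox, Pham and Zhao \cite{CFPZ}. Bounds on $A(n,d,D)$ were obtained by Helleseth, Kl{\o}ve and Levenshtein \cite{HKL}, and in greater generality by Boyvalenkov, Dragnev, Hardin, Saff and Stoyanova \cite{BDHSS}. For $D=n-d$ the bound of degree two is that of Grey and Rankin \cite{Grey}, or equivalently of Welch \cite{Welch}. Guruswami and Riazanov \cite{GR} solved the linear program in that case for $d\ge(n-\sqrt n)/2+1$.

A code that meets the bound of degree two has at most two distances. Examples come from two-weight codes \cite{CK} and from resolvable designs \cite{JMF}. Their parameters are special. For instance, the weights of a projective binary two-weight code differ by a power of two \cite{Del72}. For real unit vectors, Fickus, Jasper and Mixon \cite{FJM} come within a constant factor of the Welch bound throughout the Gerzon range. Codes of size $\Theta(n^{3/2})$ with $n-2d=O(\sqrt n)$ include the small Kasami codes \cite{Kasami} and the codes obtained from Denniston's arcs \cite{Den}.

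On the Fourier side, Schmidt \cite{Schmidt} proved the Patterson--Wiedemann conjecture, which says that Boolean functions in an odd number of variables can have an asymptotically flat spectrum. His proof combines Gauss sums with Spencer's discrepancy theorem. We use Spencer's theorem for the same purpose as he does, namely to correct a function that is almost integer-valued. We are not aware of an earlier construction for general distributions, either for codes or for functions.

\subsection{Our Contribution}

All distributions below have compact support, and convergence includes convergence of the extreme values.
\begin{itemize}
\item Let $n/M\to\delta\in[0,1]$ and $M=o(n^{3/2})$. Then $\nu$ is a limit of the distributions of $\ip uv/\sqrt n$ in codes of length $n$ and size $M$ if and only if $\nu$ has nonnegative mean and variance at least $1-\delta$ (Theorem~\ref{thm:main}). So in this range the averaging arguments of Plotkin and Welch give the only obstructions. There is no arithmetic obstruction, even for linear codes. The exponent $3/2$ cannot be increased (Proposition~\ref{prop:nec}).
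\item For fixed $\sigma\ge\rho>0$, and as $n\to\infty$ through all integers,
\[
A\Big(n,\frac n2-\rho\sqrt n,\frac n2+\sigma\sqrt n\Big)=
\begin{cases}
(1+o(1))\dfrac{n}{1-4\rho\sigma}&\text{if }4\rho\sigma<1,\\[2mm]
\Theta(n^{3/2})&\text{if }4\rho\sigma>1\text{ and }\rho<1/2
\end{cases}
\]
(Theorem~\ref{thm:window}, which also treats $\sigma<\rho$). Thus the bound of degree two is asymptotically attained on a two-dimensional region of parameters, and the size jumps across the hyperbola $4\rho\sigma=1$.
\item Two distributions are the limiting value distributions of functions on $\F_2^m$ and of their Fourier transforms if and only if they have mean zero and equal variances (Theorem~\ref{thm:fourier}). Schmidt's theorem follows from the case in which both are uniform on $\{\pm1\}$.
\end{itemize}
We do not determine the constant in $\Theta(n^{3/2})$, and we obtain no new bound on $A(n,n/2-\rho\sqrt n)$ for $\rho>1/2$.

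\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the notion of convergence and collects the tools. Section~\ref{sec:fourier} proves the theorem on the Fourier transform. Sections~\ref{sec:linear} and~\ref{sec:large} use it to construct codes of linear size and of size up to $o(n^{3/2})$, and Section~\ref{sec:all} passes to arbitrary lengths. Section~\ref{sec:upper} proves the matching upper bounds and evaluates $A(n,d,D)$. Section~\ref{sec:conclusion} lists open problems. Two rounding lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $x_i\sim y_i$ if $x_i/y_i\to1$. A code is linear if it is a group under coordinatewise multiplication. The Fourier transform of $f:\F_2^m\to\R$ is
\[
\hat f(u)=2^{-m/2}\sum_{x}f(x)(-1)^{u\cdot x}.
\]
With this normalization it is an orthogonal involution. On a finite field of characteristic two, $\psi(x)=(-1)^{\Tr x}$, where $\Tr$ is the trace to $\F_2$. The nonincreasing rearrangement of a real vector $v$ is $v\dn$. A vector $c$ \emph{majorizes} $v$ if they have the same sum and each partial sum of $c\dn$ is at least the corresponding partial sum of $v\dn$.

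\subsection{Limits of Distance Distributions}

A \emph{law} is a probability measure $\nu$ on $\R$ with compact support. Its mean and variance are $\E(\nu)$ and $\Var(\nu)$, and $I(\nu)$ is the smallest interval containing its support. We write
\[
\nu_i\Rightarrow\nu
\]
if $\nu_i\to\nu$ weakly and, for each $\eps>0$, we have $I(\nu_i)\subseteq I(\nu)+[-\eps,\eps]$ for all large $i$. The endpoints of $I(\nu_i)$ then converge to those of $I(\nu)$. This is the same as convergence in the metric
\[
\Delta(\nu,\nu')=\int_\R|F_\nu(t)-F_{\nu'}(t)|\,dt+\big(\text{Hausdorff distance of $I(\nu)$ and $I(\nu')$}\big),
\]
where $F_\nu$ is the distribution function. If two random variables always differ by at most $\eps$, their laws are at distance at most $2\eps$. If $\E(\nu)=0$, then $0\in I(\nu)$, so convergence to $\nu$ is unaffected by adding a mass $o(1)$ at points that tend to $0$.

For functions $f_i$ on finite sets, $f_i\Rightarrow\nu$ refers to the law of the value at a uniformly random point. For a code $C$ of length $n$, we let $\nu_C$ be the law of $\ip uv/\sqrt n$ for a uniformly random pair of \emph{distinct} words. Thus, if $\nu_{C_i}\Rightarrow\nu$ and $I(\nu)=[-2\sigma,2\rho]$, the minimum and maximum distances are $n/2-(\rho+o(1))\sqrt n$ and $n/2+(\sigma+o(1))\sqrt n$.

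\subsection{Delsarte's Inequalities}

Let $x=\ip uv/\sqrt n$, and let $\E^*$ be the average over all ordered pairs of words of a code, equal pairs included. The first three of Delsarte's inequalities \cite{Del73} are
\begin{equation}\label{eq:delsarte}
\E^*x\ge0,\qquad \E^*x^2\ge1,\qquad \E^*x^3\ge(3-2/n)\,\E^*x .
\end{equation}

\subsection{Character Sums and Probabilistic Tools}

Besides Hoeffding's inequality and the prime number theorem for arithmetic progressions, we use the following results.
\begin{itemize}
\item[(T1)] \emph{Weil's bounds} \cite[Theorems 5.38 and 5.41]{LN}. Let $Q\ge2$ be a power of two and $P\in\F_Q[t]$. If $P$ has odd degree $d$, then $|\sum_t\psi(P(t))|\le(d-1)\sqrt Q$. If $\chi$ is a multiplicative character of order $Q-1>1$, and $P$ is monic, has $d\ge1$ distinct roots in its splitting field and is not a $(Q-1)$th power, then $|\sum_t\chi(P(t))|\le(d-1)\sqrt Q$.
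\item[(T2)] \emph{The Berry--Esseen theorem in the plane} \cite{Bentkus}. Let $Y_1,\dots,Y_N$ be independent centered random vectors in $\R^2$ whose sum has identity covariance. For each convex set, the probability that it contains the sum differs from its standard Gaussian measure by at most an absolute constant times $\sum_i\E\|Y_i\|^3$.
\item[(T3)] \emph{Freedman's inequality} \cite{Freedman}. Suppose that a finite martingale starts at $0$, has increments bounded by $K$, and has conditional variances with sum at most $V$. Then its final value $Y$ satisfies $\Pr(|Y|\ge t)\le2\exp(-t^2/(2V+2Kt))$.
\item[(T4)] \emph{Spencer's theorem} \cite[Theorem 7]{Spencer}. If $H$ is an $N\times J$ matrix with entries in $[-1,1]$ and $J\le N$, there is $z\in\{\pm1\}^J$ with $\|Hz\|_\infty=O\big(\sqrt{J\log(2N/J)}\big)$. The implied constant is absolute.
\item[(T5)] \emph{The Hardy--Littlewood--P\'olya lemma} \cite[Lemma 2.B.1]{MOA}. If $c$ majorizes $v$, then $v$ can be reached from $c$ in finitely many steps, each of which replaces two entries $\alpha>\beta$ by two numbers in $[\beta,\alpha]$ with the same sum.
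\end{itemize}
The last three results give two rounding lemmas. The implied constants in both are absolute, and the proofs are in the Appendix.

\begin{lemma}\label{lem:rearrange}
Let $R=2^r\ge2$, and let $c,v:\F_2^r\to\R$ be such that $c$ majorizes $v$. Then some rearrangement $w$ of $c$ satisfies
\[
\|\hat w-\hat v\|_\infty=O\Big(R^{-1/2}\Big[\sqrt{(\|c\|_2^2-\|v\|_2^2)\log R}+\|c\|_\infty\log R\Big]\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $F:\F_2^m\to\R$, and let $\eta$ be the average of $\dist(F(x),\Z)$. There is a function $W$ with $W(x)\in\{\lfloor F(x)\rfloor,\lceil F(x)\rceil\}$ for all $x$ and $\|\hat W-\hat F\|_\infty=O(\eta^{1/4})$.
\end{lemma}

\section{Main Results - Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $n_i$ and $M_i$ be positive integers with
\[
n_i\to\infty,\qquad n_i/M_i\to\delta\in[0,1],\qquad M_i=o(n_i^{3/2}),
\]
and let $\nu$ be a law. There are, for all large $i$, binary codes $C_i$ of length $n_i$ and size $M_i$ with $\nu_{C_i}\Rightarrow\nu$ if and only if
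\begin{equation}\label{eq:cond}
\E(\nu)\ge0\qquad\text{and}\qquad\Var(\nu)\ge1-\delta .
\end{equation}
If \eqref{eq:cond} holds and the $M_i$ are powers of two, the codes can be taken linear.
\end{theorem}

This section constructs the codes. The necessity of \eqref{eq:cond} is Proposition~\ref{prop:nec}.

\subsection{Functions with Prescribed Values and Prescribed Spectrum}\label{sec:fourier}

\begin{theorem}\label{thm:fourier}
Let $\mu$ and $\nu$ be laws. There are functions $f_m:\F_2^m\to\R$ with $f_m\Rightarrow\mu$ and $\hat f_m\Rightarrow\nu$ as $m\to\infty$ if and only if $\E(\mu)=\E(\nu)=0$ and $\Var(\mu)=\Var(\nu)$.
\end{theorem}

The conditions are necessary. The mean of $f_m$ is $2^{-m/2}\hat f_m(0)$, which tends to $0$. The same holds with $f_m$ and $\hat f_m$ interchanged, and Parseval's identity makes the variances equal. For sufficiency, the case of variance zero is trivial, so we may assume that both variances are $1$.

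The proof has three parts. A random function with values drawn from $\mu$ has an almost Gaussian spectrum, and so does one with values drawn from $\nu$. Part~1 perturbs two such functions until their Fourier coefficients agree exactly, up to a permutation of the frequencies. Part~2 shows that the Fourier transform of a much larger cube can carry out any given permutation of the nonzero frequencies. Part~3 combines the two.

We treat each parity of $m$ separately. Let $E=\{0\}$ if $m$ is even and $E=\F_2$ if $m$ is odd.

\subsubsection*{Part 1}

Let $A=\F_2^r$ and $R=2^r$.

\begin{lemma}\label{lem:match}
There are functions $g=g_r:A\to\R$ and $h=h_r:A\times E\to\R$ with $g_r\Rightarrow\mu$ and $h_r\Rightarrow\nu$ as $r\to\infty$, such that for each $e\in E$ we have $\hat g(0)=\hat h(0,e)=0$, and the vector $\hat h(\cdot,e)$ is a rearrangement of $\hat g$.
\end{lemma}

\begin{IEEEproof}
Choose the values of $g$ and $h$ independently from $\mu$ and $\nu$, respectively. Put $v=\hat g$ and $v_e=\hat h(\cdot,e)$. Consider any one of these vectors, and let $F(t)$ be the proportion of its entries that are at most $t$. Any two of its entries form a sum of at most $2R$ independent centered vectors of length $O(R^{-1/2})$. The covariance is the identity, because distinct characters are orthogonal. So (T2) gives $\E(F(t)-\Phi(t))^2=O(R^{-1/2})$ uniformly in $t$, where $\Phi$ is the standard normal distribution function.

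By the inequalities of Hoeffding and Markov, with probability $1-o(1)$ all entries of these vectors are at most $\log R$ in absolute value, and $\int_{-\log R}^{\log R}|F-\Phi|\le R^{-1/5}$ for each vector. By the law of large numbers we can fix such outcomes for which also $g_r\Rightarrow\mu$ and $h_r\Rightarrow\nu$. The $\ell_1$-distance between two sorted vectors of length $R$ is $R$ times the $L^1$-distance between their distribution functions. Hence
\begin{equation}\label{eq:close}
\|v\|_\infty,\ \|v_e\|_\infty=O(\log R),\qquad \|v_e\dn-v\dn\|_1=O(R^{4/5}).
\end{equation}
Now change $g(0)$ and all $h(0,e)$ to $0$. Each Fourier coefficient moves by $O(R^{-1/2})$, so \eqref{eq:close} still holds. After this change, $v$ and each $v_e$ have sum zero.

Define the nonincreasing vector
\[
c=v\dn+\sum_{e\in E}\big(v_e\dn-v\dn\big)\dn .
\]
If $z$ has sum zero, then the partial sums of $z\dn$ are nonnegative and are at least those of $z$. Therefore $c$ majorizes $v$ and every $v_e$. By \eqref{eq:close}, $\|c\|_\infty=O(\log R)$, and $c$ is within $O(R^{4/5})$ of $v\dn$ and of each $v_e\dn$ in $\ell_1$. So $\|c\|_2^2$ exceeds $\|v\|_2^2$ and $\|v_e\|_2^2$ by $O(R^{4/5}\log R)$.

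Replace $v$ and each $v_e$ by the rearrangement of $c$ that Lemma~\ref{lem:rearrange} provides for it. This changes every value of $g$ and $h$ by $O(R^{-1/10}\log R)$. At most three entries of $c$ are placed at position $0$ by one of the rearrangements. Change these entries to zero in all the rearrangements. This changes the values of $g$ and $h$ by $O(R^{-1/2}\log R)$, and gives the lemma.
\end{IEEEproof}

\subsubsection*{Part 2}

The functions in the next lemma have the Maiorana--McFarland form \cite{McF}. What is new is the choice of the underlying bijection, which intertwines two free actions of one abelian group.

\begin{lemma}\label{lem:perm}
Fix $B=\F_2^s$ with $s\ge1$, and a permutation $\omega$ of $B^*=B\setminus\{0\}$. For all large $k$ there are sets $U,U'\subseteq\F_2^{2k}$, whose densities tend to $1$ as $k\to\infty$, and maps $\theta:U\to B$ and $\theta':U'\to B$, each taking all values equally often, with the following property. For every $b\in B^*$, the Fourier transform of $1_U\cdot(-1)^{b\cdot\theta}$ is $1_{U'}\cdot(-1)^{\omega(b)\cdot\theta'}$.
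\end{lemma}

\begin{IEEEproof}
Let $Q\ge|B|^2$ be a power of two. Let $X_Q$ be a product of copies of $\F_Q$, one for each injective $\F_2$-linear map $\ell:B\to\F_Q$. For $b\in B$, let $T_b$ multiply the coordinate $\ell$ by $\ell(b)$. These maps commute, they satisfy $T_{b+b'}=T_b+T_{b'}$, and $T_b$ is invertible for $b\ne0$. We claim that, for integers $n_b$,
\begin{equation}\label{eq:relations}
\prod_{b\in B^*}T_b^{n_b}\ \text{ is the identity on }X_Q\quad\Longleftrightarrow\quad Q-1\text{ divides every }n_b .
\end{equation}
One direction is clear. For the other, suppose that the product is the identity, that $0\le n_b\le Q-2$ for all $b$, and that $n_{b_0}\ne0$. Write $B=B_0\oplus\{0,b_0\}$ and fix an injective linear map $\ell_0:B_0\to\F_Q$. For each $t\notin\ell_0(B_0)$, sending $b_0$ to $t$ extends $\ell_0$ to an injective map on $B$. So the polynomial
\[
P(t)=\prod_{b\in B_0}(t+\ell_0(b))^{n_{b_0+b}}
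\]
takes the same nonzero value at all these $t$. For a character $\chi$ of order $Q-1$ this gives $|\sum_t\chi(P(t))|\ge Q-|B|\ge Q/2$. But (T1) bounds the sum by $(|B|/2-1)\sqrt Q<Q/2$. This proves \eqref{eq:relations}.

Fix one such $Q$, and let the $T_b$ act on $X_Q\times X_{2Q}$. The dimensions of $\F_Q$ and $\F_{2Q}$ over $\F_2$ are coprime. So for all large $k$ we can repeat the coordinates to obtain a space $X\cong\F_2^k$ in which each coordinate occurs at least $t_k$ times, where $t_k\to\infty$. By \eqref{eq:relations}, the group $G$ generated by the $T_b$, $b\in B^*$, is a free module over $\Z/(Q-1)(2Q-1)\Z$ with these generators as a basis. In particular, $G$ does not depend on $k$, and it has an automorphism $\Omega$ with $\Omega(T_b)=T_{\omega(b)}^{-1}$.

Let $X^\circ$ be the set of points of $X$ with trivial stabilizer in $G$. A nonidentity element of $G$ fixes at most a proportion $2^{-t_k}$ of the points, so $X^\circ$ has density at least $1-|G|2^{-t_k}$. Choose a point $x_0$ in each orbit in $X^\circ$, and put $\pi(Tx_0)=\Omega(T)x_0$ for $T\in G$. Then $\pi$ is a bijection of $X^\circ$, and
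\begin{equation}\label{eq:intertwine}
\pi(T_b^{-1}\eta)=T_{\omega(b)}\pi(\eta)\qquad(\eta\in X^\circ,\ b\in B^*).
\end{equation}

Put $U=X^\circ\times X$ and $U'=X\times X^\circ$. Since $T_b$ is additive in $b$, we may define $\theta$ and $\theta'$ by
\[
b\cdot\theta(x,y)=\big(T_b\pi^{-1}(x)\big)\cdot y,\qquad b\cdot\theta'(\xi,\eta)=\xi\cdot\big(T_b\pi(\eta)\big)\qquad(b\in B).
\]
A point $z\in X^\circ$ is nonzero, so $b\mapsto T_bz$ is injective. Hence $\theta(x,\cdot)$ and $\theta'(\cdot,\eta)$ are surjective linear maps, and all values are taken equally often.

Finally, evaluate the Fourier transform of $1_U\cdot(-1)^{b\cdot\theta}$ at $(\xi,\eta)$. Summing over $y$ leaves the sum of $(-1)^{\xi\cdot x}$ over the $x\in X^\circ$ with $T_b\pi^{-1}(x)=\eta$. There is no such $x$ if $\eta\notin X^\circ$. Otherwise there is exactly one, and by \eqref{eq:intertwine} it is $T_{\omega(b)}\pi(\eta)$.
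\end{IEEEproof}

\subsubsection*{Part 3}

We now complete the proof of Theorem~\ref{thm:fourier}. Take $g$ and $h$ from Lemma~\ref{lem:match}, and permutations $\tau_e$ of $A\setminus\{0\}$ with $\hat h(\tau_eb,e)=\hat g(b)$. Let $B=A\times A$, let $\iota_0,\iota_1:A\to B$ be the two coordinate embeddings, and let $\iota:A\times E\to B$ be any injective linear map. The rule
\[
\omega(\iota_eb)=\iota(\tau_eb,e)\qquad(b\in A\setminus\{0\},\ e\in E)
\]
is well defined and injective, so it extends to a permutation $\omega$ of $B^*$. Apply Lemma~\ref{lem:perm}, and define $f$ on $\F_2^m=\F_2^{2k}\times E$ by
\[
f(z,e)=1_U(z)\,g\big(\iota_e^{\mathsf T}\theta(z)\big)=R^{-1/2}\sum_{b\ne0}\hat g(b)\,1_U(z)(-1)^{\iota_eb\cdot\theta(z)} .
\]
Then
\begin{align*}
\hat f(\zeta,e')&=(R|E|)^{-1/2}\sum_{e\in E}\sum_{b\ne0}(-1)^{ee'}\,\hat h(\tau_eb,e)\,1_{U'}(\zeta)(-1)^{\iota(\tau_eb,e)\cdot\theta'(\zeta)}\\
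&=1_{U'}(\zeta)\,h\big(\iota^{\mathsf T}\theta'(\zeta)+(0,e')\big).
\end{align*}
The transposes $\iota_e^{\mathsf T}$ and $\iota^{\mathsf T}$ are surjective. So the laws of $f$ and $\hat f$ are those of $g$ and $h$, mixed with an atom at $0$. For fixed $r$, the mass of this atom tends to zero as $k\to\infty$. Letting $r\to\infty$ slowly enough with $m$ proves the theorem. \hfill$\blacksquare$

\medskip
For codes we need integer values.

\begin{corollary}\label{cor:integer}
Let $Z$ be a bounded nonconstant integer-valued random variable, and let $\nu$ be a law with mean zero and variance $\Var Z$. There are functions $W_m:\F_2^m\to\Z\cap[\min Z,\max Z]$ whose laws converge to the law of $Z$, and for which $\widehat{W_m-\E Z}\Rightarrow\nu$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:fourier} with $\mu$ the law of $Z-\E Z$. Since $0$ is an interior point of $I(\mu)$, we may multiply $f_m$ by a factor $1-o(1)$ so that its values lie in $I(\mu)$. Put $F=f_m+\E Z$. By weak convergence, the average of $\dist(F(x),\Z)$ tends to $0$. Lemma~\ref{lem:round} gives $W_m$ with the required range and with $\|\hat W_m-\hat F\|_\infty\to0$. By Parseval's identity, the average of $(W_m-F)^2$ also tends to $0$.
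\end{IEEEproof}

We will use the following random variables. For $0<\kappa\le1$ and $w\ge1$, choose an integer $K>w$, and let $Z_{\kappa,w}$ equal $1$ with probability $\kappa(K-w)/(K-1)$, equal $K$ with probability $\kappa(w-1)/(K(K-1))$, and equal $0$ otherwise. Then
\begin{equation}\label{eq:Z}
\E Z_{\kappa,w}=\kappa,\qquad \E Z_{\kappa,w}^2=\kappa w .
\end{equation}

\begin{remark}
Take $Z$ uniform on $\{0,1\}$ and $\nu$ uniform on $\{\pm1/2\}$. Then $2W_m-1$ has values $\pm1$, and its largest Fourier coefficient in absolute value is $1+o(1)$, for odd as well as even $m$. This is Schmidt's theorem \cite{Schmidt}.
\end{remark}

\subsection{Codes of Linear Size}\label{sec:linear}

\begin{proposition}\label{prop:linear}
Let $0<\delta<1$, and let $\nu$ be a law with $\E(\nu)=0$ and $\Var(\nu)\ge1-\delta$.
\begin{enumerate}
\item[(a)] There are linear codes $C_m$ of size $2^m$ and length $\sim\delta2^m$ with $\nu_{C_m}\Rightarrow\nu$ as $m\to\infty$.
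\item[(b)] For every sequence $x_i\to\infty$ there are codes $C_i$ of length $\sim x_i$ and size $\sim x_i/\delta$ with $\nu_{C_i}\Rightarrow\nu$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) Let $Z=Z_{\delta,\Var(\nu)+\delta}$. By \eqref{eq:Z} its variance is $\delta\Var(\nu)$. Apply Corollary~\ref{cor:integer} to $Z$ and to $\nu$ dilated by $\sqrt\delta$. This gives a bounded nonnegative integer function $W$. Change $W(0)$ to $0$, and put
\[
S(u)=\sum_xW(x)(-1)^{u\cdot x},\qquad L=S(0).
\]
Then $L\sim\delta2^m$, and the restriction of $S/\sqrt L$ to $u\ne0$ converges to $\nu$ in the sense of $\Rightarrow$. The word with index $u$ has $W(x)$ coordinates equal to $(-1)^{u\cdot x}$, for each $x$. The inner product of the words $u\ne u'$ is $S(u+u')=O(\sqrt L)$. In particular, the words are distinct for large $m$.

(b) We enlarge the code of (a) with the help of an affine plane, as is done for mutually unbiased bases in \cite{WB}. Here the signs of the inner products must be preserved.

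Identify $\F_2^m$ with the field $\F=\F_{2^m}$, and reindex the characters so that $S(u)=\sum_xW(x)\psi(ux)$. For $\lambda\in\F^*$, let $c_\lambda(u)$ be the word of (a) with index $\lambda u$. For large $m$ we have $L\le2^m-1$. For exactly $L$ values of $\lambda$, append a coordinate $+1$ to all the words $c_\lambda(u)$. Then $\ip{c_\lambda(u)}{c_\lambda(u')}=S_\lambda(u+u')$, where $S_\lambda(w)-S(\lambda w)\in\{0,1\}$. Since $\sum_uS(u)=2^mW(0)=0$, we get
\begin{equation}\label{eq:balance}
\sum_{\lambda\in\F^*}S_\lambda(w)=-L+L=0\qquad(w\ne0).
\end{equation}
Let $\bar L\in[L,L+1]$ be the average of the lengths $S_\lambda(0)$.

Let $p\equiv-1\pmod{4(2^m-1)}$ be prime. Deleting the border of a normalized Paley--Hadamard matrix gives vectors $P_a\in\{\pm1\}^p$, $a\in\F_p$, with pairwise inner products $-1$. Let $\ell_0,\dots,\ell_p$ be pairwise nonproportional linear forms on $\F_p^2$. Choose $\lambda_0,\dots,\lambda_p\in\F^*$ so that each element occurs equally often. For $(u,z)\in\F\times\F_p^2$, take the word
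\[
\big(P_{\ell_j(z)}\otimes c_{\lambda_j}(u)\big)_{j=0}^p .
\]
There are $2^mp^2$ words, of length $p(p+1)\bar L$. With $w=u+u'$, the inner product of the words $(u,z)$ and $(u',z')$ is
\[
\sum_{j=0}^p\Big((p+1)\,1[\ell_j(z)=\ell_j(z')]-1\Big)S_{\lambda_j}(w).
\]
If $z\ne z'$, exactly one index $j$ has $\ell_j(z)=\ell_j(z')$. There are three cases.
\begin{itemize}
\item If $z\ne z'$ and $w\ne0$, the inner product is $(p+1)S_{\lambda_j}(w)$, by \eqref{eq:balance}.
\item If $z\ne z'$ and $w=0$, it is $(p+1)(S_{\lambda_j}(0)-\bar L)$, which has absolute value at most $p+1$.
\item If $z=z'$ and $w\ne0$, it is $0$, by \eqref{eq:balance}.
\end{itemize}
Let $m\to\infty$, with any admissible choice of $p$. The first case covers a proportion $1-o(1)$ of the pairs, and in that case $\lambda_jw$ is uniform on $\F^*$. In the other cases the normalized inner product tends to $0$. Hence the words are distinct for large $m$, we have $\nu_C\Rightarrow\nu$, and the ratio of length to size tends to $\delta$.

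For fixed $m$, the prime number theorem for progressions lets us choose $p$ so that the length is $\sim x_i$. This remains possible if $m\to\infty$ slowly enough with $i$.
\end{IEEEproof}

\begin{remark}\label{rem:twoweight}
If $\Var(\nu)=1-\delta$, then $Z\in\{0,1\}$ and the code in (a) is projective. The support of $W$ generates a Cayley graph of density $\delta+o(1)$ whose nontrivial eigenvalues are the numbers $S(u)$. Taking $\nu$ on two points $s$ and $-t$ with $st=1-\delta$ gives codes that are asymptotically two-weight, for all such $s$ and $t$. By the theorem of Delsarte \cite{Del72} quoted in the introduction, exact projective two-weight codes can have this limit only if $(s+t)^2\delta$ is an integer power of two.
\end{remark}

\subsection{Codes of Size up to $o(n^{3/2})$}\label{sec:large}

The next codes are built from quadratic forms in two variables over $\F_q$, like the codes of Kasami and Denniston \cite{Kasami,Den}. In those constructions all the forms are elliptic. We use a linear family of forms in which the type of each member can be chosen freely, so that the Gauss sums supply the signs of a given function.

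\begin{lemma}\label{lem:signs}
For each $m$ there is $q_0(m)$ with the following property. Let $q\ge q_0(m)$ be a power of two, and let $\epsilon:\F_2^m\setminus\{0\}\to\{\pm1\}$ be arbitrary. Then there are $\F_2$-linear maps $\beta,\gamma:\F_2^m\to\F_q$, with $\beta$ injective, such that $\psi(\gamma(b)/\beta(b))=\epsilon(b)$ for all $b\ne0$.
\end{lemma}

\begin{IEEEproof}
Let $t=(t_1,\dots,t_m)$ be indeterminates. For each nonempty set $J\subseteq\F_2^m\setminus\{0\}$, the rational function $\sum_{b\in J}1/(b\cdot t)$ is nonzero, since it has a pole along $b\cdot t=0$ for each $b\in J$. The product of the numerators of these functions and of all the nonzero forms $b\cdot t$ is a nonzero polynomial that depends only on $m$. If $q$ exceeds its degree, it is nonzero at some $t\in\F_q^m$. Put $\beta(b)=b\cdot t$. Then $\beta$ is injective, and the elements $1/\beta(b)$, $b\ne0$, are linearly independent over $\F_2$.

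By this independence we can choose $\gamma_1,\dots,\gamma_m\in\F_q$ so that $\psi(\gamma_i/\beta(b))$ equals $\epsilon(b)$ when $i$ is the first nonzero position of $b$, and equals $1$ otherwise. Put $\gamma(b)=\sum_ib_i\gamma_i$.
\end{IEEEproof}

\begin{proposition}\label{prop:large}
Let $\nu$ be a law with $\E(\nu)=0$ and $\Var(\nu)\ge1$. Let $0<\kappa\le1$, let $j_i\to\infty$ be integers, and let $M_i=o(8^{j_i})$. For all large $i$ there are linear codes $C_i$ of size at least $M_i$, with length $\sim\kappa4^{j_i}$ and $\nu_{C_i}\Rightarrow\nu$.
\end{proposition}

\begin{IEEEproof}
Let $Z$ be $Z_{\kappa,\Var(\nu)}$ multiplied by an independent uniform sign. Apply Corollary~\ref{cor:integer} to $Z$ and to $\nu$ dilated by $\sqrt\kappa$. This gives a bounded function $W:\F_2^m\to\Z$. Put
\[
L=\sum_{b\ne0}|W(b)|,\qquad S(\theta)=\sum_{b\ne0}W(b)(-1)^{b\cdot\theta}\quad(\theta\in\F_2^m).
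\]
Then $L\sim\kappa2^m$ and $S/\sqrt L\Rightarrow\nu$. This time the point $\theta=0$ is included, because $\E Z=0$.

Take $\beta,\gamma$ from Lemma~\ref{lem:signs}, for signs with $W(b)=\epsilon(b)|W(b)|$. For $x,y\in\F_q^2$, put
\[
N_b(x)=\beta(b)(x_1^2+x_1x_2)+\gamma(b)x_2^2,\qquad [x,y]=x_1y_2+x_2y_1 .
\]
The form $N_b$ is additive in $b$. Let $\alpha\in\F_q^*$ and $b\ne0$. Rescaling $x$ by a square root of $\alpha\beta(b)$, and using $\psi(x_1^2)=\psi(x_1)$, we find
\begin{equation}\label{eq:gauss}
\sum_x\psi(\alpha N_b(x))=\sum_{x_2}\psi\Big(\frac{\gamma(b)}{\beta(b)}x_2^2\Big)\sum_{x_1}\psi\big(x_1(1+x_2)\big)=q\,\epsilon(b).
\end{equation}

The code has $|W(b)|$ coordinates for each pair $(b,x)$ with $b\ne0$ and $x\in\F_q^2$, so its length is $q^2L$. In these coordinates, the word with index $(\alpha,y)\in\F_q\times\F_q^2$ takes the value
\[
\psi\big(\alpha N_b(x)+\beta(b)[x,y]\big).
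\]
The map from indices to words is a homomorphism, so it is enough to find the coordinate sum of each word with nonzero index. If $\alpha=0$ and $y\ne0$, the sum is $0$. If $\alpha\ne0$, then
\[
\alpha N_b(x)+\beta(b)[x,y]=\alpha N_b(x+y/\alpha)+N_b(y)/\alpha .
\]
By \eqref{eq:gauss}, the coordinate sum is then
\[
q\sum_{b\ne0}W(b)\,\psi(N_b(y)/\alpha)=q\,S(\theta),
\]
where $\theta=\theta(\alpha,y)\in\F_2^m$ is defined by $b\cdot\theta=\Tr(N_b(y)/\alpha)$.

Fix $\alpha\ne0$ and let $y$ be uniform. By \eqref{eq:gauss}, the expectation of $(-1)^{b\cdot\theta}$ is $\pm1/q$ for each $b\ne0$. So $\theta$ is within $2^m/q$ of uniform in total variation. The indices with $\alpha=0$ form a proportion $1/q$. Hence, if $m\to\infty$ and $q/2^m\to\infty$, the code eventually has $q^3$ distinct words, and $\nu_C\Rightarrow\nu$.

Finally, let $m=m_i$ be even and put $q=2^{j_i-m/2}$. If $m_i\to\infty$ slowly enough, then $q\ge q_0(m)$, $q/2^m\to\infty$, and $q^3=8^{j_i-m/2}\ge M_i$. The length is $q^2L\sim\kappa4^{j_i}$.
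\end{IEEEproof}

\subsection{Arbitrary Lengths and Sizes}\label{sec:all}

To reach an exact length we append dual BCH codes.

\begin{lemma}\label{lem:pad}
Let $2^k\le n^2$ and $\ell\ge1$. There is a homomorphism from $\F_2^k$ to $\{\pm1\}^\ell$ under which the images of any two distinct vectors have inner product at most $48\sqrt\ell+2n^{1/4}$ in absolute value.
\end{lemma}

\begin{IEEEproof}
Split the coordinates into blocks whose sizes are the powers of two in the binary expansion of $\ell$. On a block of size $Q\ge n^{1/4}$, embed $\F_2^k$ linearly in the space of polynomials $P(t)=\sum_{j=1}^8a_jt^{2j-1}$ over $\F_Q$, which has $Q^8\ge n^2$ elements, and use the words $(\psi(P(t)))_{t\in\F_Q}$. By (T1) this block contributes at most $14\sqrt Q$. These contributions sum to at most $14\sqrt\ell/(1-2^{-1/2})\le48\sqrt\ell$. The other blocks have fewer than $2n^{1/4}$ coordinates in total, and we fill them with $+1$.
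\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Assume \eqref{eq:cond}, and let $a=\E(\nu)$. For large $i$, let $\Delta_i$ be the minimum of $\Delta(\nu_C,\nu)$ over the codes of length $n_i$ and size $M_i$. If the $M_i$ are powers of two, take the minimum over linear codes only. We must show that $\Delta_i\to0$. Fix $0<\eps<1/2$. It suffices to show that every subsequence has a further subsequence along which $\limsup\Delta_i=O(\sqrt\eps)$, with an implied constant that depends only on $\nu$.

Let $X$ have law $\nu$, and let $\nu'$ be the law of $X-a\pm\sqrt{2\eps}$, with an independent uniform sign. Then $\E(\nu')=0$ and $\Var(\nu')\ge1-\delta+2\eps$. We first find codes $C_i'$ of length $n_i'\sim(1-\eps)n_i$ and size at least $M_i$, with $\nu_{C_i'}\Rightarrow\nu'$.
\begin{itemize}
\item If $\delta>0$ and the $M_i$ are powers of two, use Proposition~\ref{prop:linear}(a) with $(1-\eps)\delta$ in place of $\delta$ and with $2^m=M_i$.
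\item If $\delta>0$ and the $M_i$ are arbitrary, use Proposition~\ref{prop:linear}(b) with $(1-2\eps)\delta$ in place of $\delta$ and with $x_i=(1-\eps)n_i$.
\item If $\delta=0$, let $j_i=\lceil\log_4((1-\eps)n_i)\rceil$. Pass to a subsequence on which $(1-\eps)n_i4^{-j_i}$ tends to some $\kappa\in[1/4,1]$, and use Proposition~\ref{prop:large}.
\end{itemize}

Next take a uniformly random subcode of $C_i'$ with exactly $M_i$ words. In the linear case take a uniformly random linear subcode. At each point, the distribution function of the subcode has expectation equal to that of $C_i'$, and it has variance $O(1/M_i)$. Indeed, two disjoint pairs in a random sample are within $O(1/M_i)$ of being independent in total variation, and so are the images of two distinct nonzero vectors under a random linear embedding. A subcode has no new inner products. So we may assume that $|C_i'|=M_i$ and still $\nu_{C_i'}\Rightarrow\nu'$.

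Append $\lfloor a\sqrt{n_i}\rfloor$ coordinates equal to $+1$. There remain $\ell\sim\eps n_i$ coordinates. Index the words by distinct elements of $\F_2^k$, where $k=\lceil\log_2M_i\rceil$, using an isomorphism in the linear case. Fill the remaining coordinates by Lemma~\ref{lem:pad}. A pair of words with normalized inner product $x'$ in $C_i'$ now has a normalized inner product $x$ with
\[
\big|x-a-\sqrt{1-\eps}\,x'\big|\le48\sqrt\eps+o(1).
\]
Therefore $\limsup\Delta_i=O(\sqrt\eps)$ along the subsequence.
\end{IEEEproof}

\section{Main Results - Upper Bounds}\label{sec:upper}

\subsection{Moment Conditions}

The arguments here are the classical ones of Plotkin, Welch and Delsarte, with Welch's argument applied to the centered code. They complete the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nec}
Let $C_i$ have length $n_i\to\infty$ and size $M_i$, with $n_i/M_i\to\delta\in[0,1]$. Suppose that the laws $\nu_{C_i}$ have uniformly bounded supports and converge weakly to $\nu$. Then \eqref{eq:cond} holds. If moreover $m_3=\int x^3\,d\nu$ is negative, then $M_i\le(1+o(1))\,n_i^{3/2}/|m_3|$.
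\end{proposition}

\begin{IEEEproof}
We drop the index $i$. For $j\ge1$,
\[
\E^*x^j=\frac{n^{j/2}}M+\Big(1-\frac1M\Big)\int x^j\,d\nu_C .
\]
By \eqref{eq:delsarte} this is nonnegative for $j=1$ and for $j=3$. This gives $\E(\nu)\ge0$ and the last assertion.

Let $G$ be the Gram matrix of $C$, let $J$ be the all-ones matrix, and let $\Pi=I-J/M$. Put $t=\sqrt n\,\E(\nu_C)=O(\sqrt n)$. The matrix $\Pi G\Pi=\Pi(G-tJ)\Pi$ is symmetric and has rank at most $n$. Its trace is $M(n-\sqrt n\,\E^*x)\sim Mn$. By the Cauchy--Schwarz inequality for its eigenvalues,
\[
(1-o(1))M^2n\le\|\Pi G\Pi\|_{\mathrm F}^2\le\|G-tJ\|_{\mathrm F}^2=M(n-t)^2+M(M-1)\,n\Var(\nu_C).
\]
Dividing by $M^2n$ gives $1\le\delta+\Var(\nu)$.
\end{IEEEproof}

\begin{remark}
There are laws with mean $0$, variance $1$ and negative third moment. They satisfy \eqref{eq:cond} with $\delta=0$, but they are not limits along any sequence with $M_i/n_i^{3/2}\to\infty$. So the exponent $3/2$ in Theorem~\ref{thm:main} is the best possible.
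\end{remark}

\subsection{Codes with Given Minimum and Maximum Distance}

\begin{theorem}\label{thm:window}
Fix $\rho,\sigma>0$, and let $A_n=A(n,n/2-\rho\sqrt n,n/2+\sigma\sqrt n)$. Put $V=4\rho\sigma$ if $\sigma\ge\rho$, and $V=(\rho+\sigma)^2$ if $\sigma<\rho$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $V<1$, then $A_n\sim n/(1-V)$.
\item[(b)] If $V>1$, then $A_n=\Omega(n^{3/2})$. If also $\rho<1/2$, then $A_n=\Theta(n^{3/2})$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $s=2\rho$ and $t=2\sigma$. The condition on a code $C$ is $I(\nu_C)\subseteq[-t,s]$. A law on $[-t,s]$ with mean $a$ has variance at most $(s-a)(t+a)$, with equality when it is supported on the endpoints. The maximum of this quantity over $a\ge0$ is $V$. Dilate a law attaining the maximum by a factor $0<\lambda<1$, and call the result $\nu_\lambda$. It has nonnegative mean and variance $\lambda^2V$, and $I(\nu_\lambda)\subset(-t,s)$. So any codes with $\nu_C\Rightarrow\nu_\lambda$ eventually satisfy the distance condition.

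(a) Theorem~\ref{thm:main} with $M=\lfloor n/(1-\lambda^2V)\rfloor$ gives $A_n\ge M$ for all large $n$. Letting $\lambda\to1$ gives $\limsup n/A_n\le1-V$. For the reverse inequality, take optimal codes along a subsequence on which $n/A_n$ tends to its lower limit $\delta$ and $\nu_C$ converges weakly. The limit is a law on $[-t,s]$, so Proposition~\ref{prop:nec} gives $1-\delta\le V$.

(b) Choose $\lambda$ with $\lambda^2V\ge1$. Suppose that $A_n=o(n^{3/2})$ along some sequence of lengths. Apply Theorem~\ref{thm:main} along this sequence, with $M=A_n+\lceil n^{5/4}\rceil$, $\delta=0$ and $\nu=\nu_\lambda$. It gives admissible codes with more than $A_n$ words, a contradiction.

Now let $s<1$. We use a cubic polynomial, as in Levenshtein's bound \cite{Lev}. With $c=1/s$, let
\[
P(x)=(x-s)(x+c)^2=x^3+(2c-s)x^2+(c^2-2)x-c .
\]
By \eqref{eq:delsarte}, $\E^*P(x)\ge c-s$. If a code of size $M$ has minimum distance at least $n/2-\rho\sqrt n$, then $P(x)\le0$ on distinct pairs, so $\E^*P(x)\le P(\sqrt n)/M$. Hence
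\begin{equation}\label{eq:cubic}
A_n\le A\Big(n,\frac n2-\rho\sqrt n\Big)\le\frac{P(\sqrt n)}{c-s}\sim\frac{2\rho}{1-4\rho^2}\,n^{3/2}.
\end{equation}
\end{IEEEproof}

\begin{remark}
Fix $0<\rho<1/2$. By Theorem~\ref{thm:window}, the bound $A(n,n/2-\rho\sqrt n)=O(n^{3/2})$ of \cite{Lev,PMP} has the right order at all large lengths. The theorem also says how far above $n/2$ the distances of such a large code must reach. A maximum distance of $n/2+\sigma\sqrt n$ is enough if $\sigma>1/(4\rho)$, and it permits only $O(n)$ words if $\sigma<1/(4\rho)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For codes with all distances $n/2+O(\sqrt n)$ and with size between $n$ and $o(n^{3/2})$, two moment conditions describe every limiting distance distribution. Divisibility conditions, linearity and the arithmetic of the length have no effect in the limit. The reason is that a function on a large cube and its Fourier transform can have unrelated value distributions, apart from their means and variances.

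Three questions remain open. First, we do not know whether the constant in \eqref{eq:cubic} is attained. The construction of Section~\ref{sec:large} loses a factor that grows with the required accuracy. Second, one may ask which laws with nonnegative third moment occur for sizes between $n^{3/2}$ and $n^2$. Third, if the moment conditions were sufficient at every polynomial size, then $\log A(n,n/2-\rho\sqrt n)/\log n$ would grow quadratically in $\rho$, like the upper bounds of \cite{Lev,PMP}. The constructions known to us for fixed $\rho$, such as that of \cite{CFPZ}, give only linear growth, and our method does not decide between the two.

\appendix

\subsection{Proof of Lemma~\ref{lem:rearrange}}

We change two entries at a time while preserving expectations, as in dependent rounding \cite{Sri}. Let $K=\|c\|_\infty$, which we may assume is positive, and let $D=\|c\|_2^2-\|v\|_2^2$. Let $c=c_0,c_1,\dots,c_k=v$ be the sequence given by (T5). All its entries lie in $[-K,K]$. We construct random vectors $w_k=v,w_{k-1},\dots,w_0$ such that $w_i$ is always a rearrangement of $c_i$.

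Suppose that the step from $c_{i-1}$ to $c_i$ replaces $\alpha>\beta$ by $\alpha'$ and $\beta'$. Find two distinct positions of $w_i$ that hold $\alpha'$ and $\beta'$. To obtain $w_{i-1}$, put $(\alpha,\beta)$ in these positions with probability $(\alpha'-\beta)/(\alpha-\beta)$, and put $(\beta,\alpha)$ otherwise. The two entries change by $\xi$ and $-\xi$. Conditionally on the earlier steps,
\[
\E\xi=0,\qquad|\xi|\le2K,\qquad 2\,\E\xi^2=\|c_{i-1}\|_2^2-\|c_i\|_2^2 .
\]
So for each $x\in\F_2^r$, the sums $\sum_b(w_i(b)-v(b))(-1)^{b\cdot x}$, for $i=k,k-1,\dots,0$, form a martingale. Its increments are bounded by $4K$, and its conditional variances sum to at most $2D$. By (T3), its final value has absolute value at least $t$ with probability at most $2\exp(-t^2/(4D+8Kt))$. This is less than $1/R$ when $t$ is a large enough constant multiple of $\sqrt{D\log R}+K\log R$. A union bound over $x$ shows that some outcome $w=w_0$ satisfies the lemma. \hfill$\blacksquare$

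\subsection{Proof of Lemma~\ref{lem:round}}

We round one binary digit at a time, following Lov\'asz, Spencer and Vesztergombi \cite{LSV}. Let $N=2^m$, and assume that $\eta>0$. Write $F(x)=r(x)+s(x)p(x)$, where $r(x)$ is an integer, $s(x)=\pm1$ and $p(x)=\dist(F(x),\Z)$. Throughout the process we keep
\[
0\le p(x)\le1,\qquad\sum_xp(x)\le\eta N,
\]
and we never change a value $p(x)=0$.

First round each $p(x)$ down to a multiple of $2^{-k}$, with $k$ so large that the Fourier transform of $r+sp$ changes by at most $\eta^{1/4}$. Then do the following for $j=k,k-1,\dots,1$. Let $J$ be the set of $x$ for which $p(x)$ is an odd multiple of $2^{-j}$. Then $|J|\le2^j\eta N$. If $J$ is nonempty, (T4) gives signs $z(x)$, $x\in J$, such that for all $u$
\[
\Big|\sum_{x\in J}z(x)s(x)(-1)^{u\cdot x}\Big|=O\Big(\sqrt{|J|\log(2N/|J|)}\Big)=O\big(\sqrt N\,(|J|/N)^{1/4}\big).
\]
Replacing $z$ by $-z$ if necessary, we may assume that $\sum_xz(x)\le0$. Add $2^{-j}z(x)$ to $p(x)$ for each $x\in J$. The invariants are preserved, and all values of $p$ become multiples of $2^{-j+1}$. The Fourier transform of $r+sp$ changes by $O(2^{-j}(2^j\eta)^{1/4})$.

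At the end $p$ has values in $\{0,1\}$, and we put $W=r+sp$. The total change in the Fourier transform is $O\big(\eta^{1/4}\sum_{j\ge0}2^{-3j/4}\big)=O(\eta^{1/4})$. \hfill$\blacksquare$

\end{document}
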